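# A Centerpoint Method for Convex Families of Nonsmooth Equations and Generalized Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study how many function evaluations are needed to solve a regular nonsmooth system. Let $G:R^m\to R^m$ be an unknown member of a known convex family of bi-Lipschitz maps with a common condition number $\kappa$. We show that $2+m(m+1)\ln(5\kappa^2/\varepsilon)$ evaluations reduce the residual by the factor $\varepsilon$. This covers square systems whose Clarke Jacobians lie in known convex, uniformly nonsingular sets, including nonlinear versions of the generalized linear complementarity problem with the row P-property. The same method finds approximate fixed points of nonexpansive self-maps of a compact convex set in any given norm, with polynomially many evaluations. Without convexity of the family, a power of $\kappa$ evaluations can be necessary. With one more equation than unknowns, exponentially many can be necessary, even for a well-conditioned convex family. Only evaluations are counted, not arithmetic operations, and the underdetermined case is left open.

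**Keywords—** GLCP; generalized Jacobian; centerpoint; evaluation complexity

## I. INTRODUCTION

Given a locally Lipschitz map $F:R^{2n+l}\to R^m$, we seek $\omega=(x,y,z)\in R^n\times R^n\times R^l$ such that

$$F(x,y,z)=0,\quad x\ge0,\quad y\ge0,\quad x^{\mathrm T}y=0. \tag{1}$$

For $F=Mx-Ny-Qz-q$ this is the generalized linear complementarity problem (GLCP) of Li and Zhou ([1]), a case of the extended problem of Mangasarian and Pang ([2]).

Li and Zhou rewrite the GLCP as a nonsmooth equation and apply a damped Gauss-Newton method. Their main tool is that the row P-property gives full row rank to a whole convex set of generalized Jacobians. They report iteration counts, but their analysis does not bound the work needed from a distant starting point. The usual estimates for descent methods grow like a power of the condition number $\kappa$, which can be exponential in the size of the data. We ask whether such a rank condition alone permits a bound polynomial in the dimension and in $\log\kappa$, when $F$ is accessible only through its values.

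Bounds of this kind are known for special classes. Cutting plane methods give them for monotone problems ([3], [4]). Chen, Li and Yannakakis ([5]) obtained one for contractions in the $\ell_\infty$-norm, and Haslebacher, Lill, Schnider and Weber ([6]) for every $\ell_p$-norm. A sharper bound for $\ell_\infty$ is given in [7], and polynomial time for even $p$ in [8]. Each of these results uses the geometry of its own class.

We show that, for square systems, convexity of the class can replace that geometry.

- Every known convex family of uniformly bi-Lipschitz maps of $R^m$ can be solved with $O(m^2\log(2\kappa/\varepsilon))$ evaluations (Theorem 5.1).
- This applies under the hypotheses of the inverse function theorems of Clarke and of Hadamard–Pourciau, provided convex bounds on the Jacobians are known (Corollary 5.1). It also applies to (1) with $m=n+l$ and the row P-property (Corollary 5.2).
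- The order of the bound in [6] holds for every norm and every compact convex domain (Theorem 5.2).
- The conclusion fails after adding one equation (Example 6.1) or dropping convexity (Example 6.2).

The scheme of discarding a fixed fraction of the candidate solutions at each step comes from [5] and [6]. Lemma 4.1 is the argument behind Greenberg's theorem on supermajority voting ([9]). The new step is to obtain the cuts from the convexity of the family itself, with a degree argument in place of a boundary condition. We have not found the results above in the literature.

Two limits should be stated. Choosing the next evaluation point may take exponential time, so we do not obtain a polynomial-time algorithm for the GLCP. Also, the rank theorem of [1] includes the underdetermined case $m<n+l$, for which we prove neither an upper nor a lower bound.

We use the following notation. The 2-norm is $\|\cdot\|$, and $B_r$ is the closed ball of radius $r$ about $0$. The Clarke generalized Jacobian of $G$ is $\partial G$. We write $D_a=\mathrm{diag}(a)$, $s^+=\max(s,0)$ and $s^-=\max(-s,0)$. Throughout, $0<\varepsilon<1$.

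## II. EQUIVALENT STATEMENTS OF THE PROBLEM

In this section, we write (1) as an equation in two ways. Let $\Phi(x,y)$ have the components $\sqrt{x_i^2+y_i^2}-x_i-y_i$ ([10]), and put

$$\Psi(\omega)=\begin{pmatrix}F(\omega)\\ \Phi(x,y)\end{pmatrix}.$$

Then (1) is equivalent to $\Psi(\omega)=0$. The set $\partial\Phi(x,y)$ is contained in the compact convex set

$$\mathcal D=\{(D_a,D_b)\mid (a_i+1)^2+(b_i+1)^2\le1,\ i=1,\dots,n\}.$$

On $\mathcal D$ we have $a_i\le0$, $b_i\le0$ and $a_i+b_i<0$.

For $\xi=(s,z)\in R^{n+l}$, put $\omega(\xi)=(s^+,s^-,z)$.

**Theorem 2.1** The solutions of (1) are the points $\omega(\xi)$ with $F(\omega(\xi))=0$. Moreover, $\|\Psi(\omega(\xi))\|=\|F(\omega(\xi))\|$, and

$$\tfrac1{\sqrt2}\|\xi-\xi'\|\le\|\omega(\xi)-\omega(\xi')\|\le\|\xi-\xi'\|. \tag{2}$$

**Proof:** The pairs $(s^+,s^-)$ are exactly the zeros of $\Phi$. The estimate (2) follows from $|s_i-t_i|=|s_i^+-t_i^+|+|s_i^--t_i^-|$. ∎

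## III. SOME DEFINITIONS AND BASIC RESULTS

**Definition 3.1** Let $B$ be $R^m$ or a closed ball about $0$ in $R^m$. A nonempty set $\mathcal F$ of maps $B\to R^m$ is a *regular family* with constants $0<\mu\le L$ if it is convex and every $G\in\mathcal F$ satisfies

$$\mu\|\xi-\xi'\|\le\|G(\xi)-G(\xi')\|\le L\|\xi-\xi'\|,\qquad \xi,\xi'\in B. \tag{3}$$

Its condition number is $\kappa=L/\mu$.

An algorithm knows $\mathcal F$, $\mu$ and $L$, and learns about $G\in\mathcal F$ only by evaluating it. Its cost is the number of evaluations.

We use the standard facts that $\partial G$ is upper semicontinuous, that $\partial(G+H)\subseteq\partial G+\partial H$, and that

$$G(\xi)-G(\xi')\in\big(\mathrm{conv}\,\partial G([\xi,\xi'])\big)(\xi-\xi') \tag{4}$$

(see [11], Section 2.6). We also use Pourciau's theorem ([12]): if $G:R^m\to R^m$ is locally Lipschitz, and all matrices in all $\partial G(\xi)$ are invertible with uniformly bounded inverses, then $G$ is a homeomorphism onto $R^m$.

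**Proposition 3.1** For each $\xi\in R^m$, let $\mathcal K(\xi)$ be a convex set of $m\times m$ matrices with all singular values in $[\mu,L]$. The locally Lipschitz maps with $\partial G(\xi)\subseteq\mathcal K(\xi)$ for all $\xi$, if there are any, form a regular family on $R^m$ with constants $\mu,L$. If $\mathcal K$ is constant, the same holds on any ball.

**Proof:** The sum rule gives convexity, and (4) gives the upper bound in (3). For constant $\mathcal K$, (4) also gives the lower bound.

In general, $G$ is a homeomorphism by Pourciau's theorem. Fix $\xi$ and $0<\eta<\mu$. On a small ball about $\xi$, all generalized Jacobians lie within $\eta$ of the convex set $\partial G(\xi)$. By (4), the lower bound in (3) holds there with $\mu-\eta$. Hence $G^{-1}$ is locally, and therefore globally, Lipschitz on $R^m$ with constant $1/(\mu-\eta)$. Let $\eta\to0$. ∎

**Lemma 3.1** Let $E,H:B_\Lambda\to R^m$ be continuous, with $H$ injective. Suppose that, whenever $\|\xi\|=\Lambda$, the segment from $E(\xi)$ to $H(\xi)-H(0)$ avoids $0$. Then $E$ has a zero in $B_\Lambda$.

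**Proof:** The maps

$$H\Big(\frac{\xi}{1+t}\Big)-H\Big(\frac{-t\xi}{1+t}\Big),\qquad 0\le t\le1,$$

do not vanish on the sphere $\|\xi\|=\Lambda$. They join $H-H(0)$ to an odd map, which has odd degree by Borsuk's theorem ([13]). By homotopy invariance, $E$ has odd degree as well. ∎

**Lemma 3.2** Let $G$ satisfy (3) on $B\supseteq B_\Lambda$, where $\Lambda>\|G(0)\|/\mu$. Then $G$ has a unique zero $\xi^*$, and $\|\xi^*\|\le\|G(0)\|/\mu$.

**Proof:** For $\|\xi\|=\Lambda$ and $0\le t\le1$, we have

$$\|G(\xi)-G(0)+tG(0)\|\ge\mu\Lambda-\|G(0)\|>0.$$

Apply Lemma 3.1 with $E=H=G$. The remaining claims follow from (3). ∎

## IV. NONSINGULARITY CONDITIONS AND CENTERPOINTS

We first show that the row P-property produces a regular family.

**Definition 4.1** The matrix $(M,-N,-Q)$ has the *row P-property* if, for every $u\ne0$ with $Q^{\mathrm T}u=0$, there is an index $i$ with $(M^{\mathrm T}u)_i(N^{\mathrm T}u)_i>0$.

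This is implied by the hypotheses of Theorem 4.1 in [1], and the proof of the next result is theirs.

**Theorem 4.1** If $(M,-N,-Q)$ has the row P-property and $(D_a,D_b)\in\mathcal D$, then

$$V=\begin{pmatrix}M&-N&-Q\\D_a&D_b&0\end{pmatrix} \tag{5}$$

has full row rank.

**Proof:** Let $V^{\mathrm T}(u,v)=0$. Then $Q^{\mathrm T}u=0$, and $(M^{\mathrm T}u)_i(N^{\mathrm T}u)_i=-a_ib_iv_i^2\le0$ for all $i$. Hence $u=0$. It follows that $(a_i+b_i)v_i=0$ for all $i$, so $v=0$. ∎

**Assumption 4.1** We have $m=n+l$. There is a compact set $\mathcal C$ of matrices with the row P-property. For each $\omega$, a convex set $\mathcal K(\omega)\subseteq\mathcal C$ is known, and $\partial F(\omega)\subseteq\mathcal K(\omega)$.

By Theorem 4.1 and compactness, the matrices (5) built from $\mathcal C$ and $\mathcal D$ have all their singular values in some interval $[\mu_V,L_V]$ with $\mu_V>0$. Put $\kappa_V=L_V/\mu_V$.

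**Theorem 4.2** The maps $\xi\mapsto F(\omega(\xi))$, where $F$ ranges over all maps satisfying Assumption 4.1 with the given sets $\mathcal K(\omega)$, form a regular family with constants $\mu_V/\sqrt2$ and $L_V$.

**Proof:** The admissible maps $F$ form a convex set, so their compositions with $\omega(\cdot)$ do too. The set $\partial\Psi(\omega)$ lies in the convex set of matrices (5) built from $\mathcal K(\omega)$ and $\mathcal D$. By Proposition 3.1, $\Psi$ satisfies (3) with constants $\mu_V,L_V$. Since $\Phi$ vanishes at every $\omega(\xi)$, the claim follows from (2). ∎

Next, we show that there is always an evaluation point at which every possible answer excludes many candidate solutions.

**Lemma 4.1** Let $C\subseteq R^m$ be compact and let $P$ be a finite nonempty set. For $p\in P$ and $\xi\in C$, let $T_p(\xi)\subseteq R^m$ be convex. Assume that $\{\xi\mid e\in T_p(\xi)\}$ is open in $C$ for all $e$ and $p$. Then at least one of the following holds.

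(a) There is $\xi\in C$ such that every $e\in R^m$ belongs to $T_p(\xi)$ for at most $\frac m{m+1}|P|$ elements $p\in P$.

(b) There is a continuous map $E:C\to R^m$ with $E(\xi)\in\bigcup_{p\in P}T_p(\xi)$ for all $\xi\in C$.

**Proof:** Call $e$ *popular at $\xi$* if it belongs to $T_p(\xi)$ for more than $\frac m{m+1}|P|$ elements $p$. If (a) fails, every point of $C$ has a popular vector, and that vector remains popular nearby.

Choose a finite open cover $\{U_j\}$ of $C$ and vectors $e_j$ such that $e_j$ is popular throughout $U_j$. Let $\{\beta_j\}$ be a subordinate partition of unity, and put $E=\sum_j\beta_je_j$.

By Carathéodory's theorem, $E(\xi)$ is a convex combination of at most $m+1$ vectors popular at $\xi$. Each of them lies outside $T_p(\xi)$ for fewer than $|P|/(m+1)$ elements $p$. Hence one set $T_p(\xi)$ contains all of them. Being convex, it contains $E(\xi)$. ∎

For a regular family $\mathcal F$ on $B$ and points $\xi,p\in B$, define

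$$S(\xi,p)=\{H(\xi)-H(p)\mid H\in\mathcal F\},$$

$$T_p(\xi)=\{e\in R^m\mid \mathrm{dist}(e,S(\xi,p))<\mu\|\xi-p\|\}. \tag{6}$$

Thus $T_p(\xi)$ is an enlargement of the set of values that can be observed at $\xi$ if $p$ is the solution.

**Theorem 4.3** Let $\mathcal F$ be a regular family on $B\supseteq B_{3\kappa r}$, where $r>0$, and let $P\subseteq B_r$ be finite and nonempty. Then there is $\xi\in B_{3\kappa r}$ such that every $e\in R^m$ belongs to $T_p(\xi)$ for at most $\frac m{m+1}|P|$ elements $p\in P$.

We call such a point a *centerpoint* of $P$.

**Proof:** Since $\mathcal F$ is convex, so are $S(\xi,p)$ and $T_p(\xi)$. By (3), every element of $S(\xi,p)$ has norm at least $\mu\|\xi-p\|$. Therefore

$$0\notin T_p(\xi). \tag{7}$$

The function $\xi\mapsto\mathrm{dist}(e,S(\xi,p))$ is $L$-Lipschitz, so the openness condition of Lemma 4.1 holds on $C=B_{3\kappa r}$.

Suppose that there is no centerpoint. Let $E$ be the map in Lemma 4.1(b). By (7), $E$ has no zero.

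Fix $H\in\mathcal F$. For $\|\xi\|=3\kappa r$ and every $p\in P$,

$$\mathrm{dist}\big(H(\xi)-H(0),S(\xi,p)\big)\le\|H(p)-H(0)\|\le\mu\kappa r<\mu(3\kappa-1)r\le\mu\|\xi-p\|.$$

So $H(\xi)-H(0)$ belongs to every $T_p(\xi)$, and in particular to one that contains $E(\xi)$. By convexity and (7), the segment between these two vectors avoids $0$. Lemma 3.1 now gives a zero of $E$, a contradiction. ∎

## V. ALGORITHM AND CONVERGENCE

In this section, we state the method and count its evaluations. Let $\mathcal F$ be a regular family on $B$, and let $G\in\mathcal F$.

**Centerpoint Algorithm**

*Step 1.* Evaluate $\rho=\|G(0)\|$. If $\rho=0$, return $0$. Otherwise put $r=\rho/\mu$ and $\delta=\varepsilon\rho/(2L\kappa)$.

*Step 2.* Let $P_0$ be a maximal subset of $B_r$ whose points are at mutual distance at least $\delta$. Set $k=0$.

*Step 3.* Choose a centerpoint $\xi^k\in B_{3\kappa r}$ of $P_k$, and evaluate $G(\xi^k)$.

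*Step 4.* If $\|G(\xi^k)\|\le\varepsilon\rho$, return $\xi^k$.

*Step 5.* Set $P_{k+1}=\{p\in P_k\mid G(\xi^k)\in T_p(\xi^k)\}$ and $k=k+1$. Go to Step 3.

The choice in Step 3 depends only on $\mathcal F$ and $P_k$, and uses no evaluation of $G$.

**Theorem 5.1** Let $\mathcal F$ be a regular family on $B\subseteq R^m$, and let $G\in\mathcal F$. If $B$ is a ball, assume that its radius is at least $3\kappa\|G(0)\|/\mu$. Then the Centerpoint Algorithm is well defined. It returns $\xi$ with $\|G(\xi)\|\le\varepsilon\|G(0)\|$ after at most

$$2+m(m+1)\ln\frac{5\kappa^2}{\varepsilon}$$

evaluations. Moreover, $\|\xi-\xi^*\|\le\varepsilon\|G(0)\|/\mu$, where $\xi^*$ is the unique zero of $G$.

**Proof:** Assume $\rho>0$. By Lemma 3.2, $\xi^*$ exists and lies in $B_r$. By the maximality of $P_0$, some $p^*\in P_0$ satisfies $\|p^*-\xi^*\|\le\delta$. Comparing volumes gives

$$|P_0|\le(1+2r/\delta)^m\le(5\kappa^2/\varepsilon)^m. \tag{8}$$

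We claim that $p^*$ is never discarded. Since $G(\xi^k)-G(p^*)\in S(\xi^k,p^*)$, we have

$$\mathrm{dist}\big(G(\xi^k),S(\xi^k,p^*)\big)\le\|G(p^*)\|\le L\delta.$$

If $G(\xi^k)\notin T_{p^*}(\xi^k)$, then (6) gives $\|\xi^k-p^*\|\le\kappa\delta$. Hence

$$\|G(\xi^k)\|\le L(\kappa+1)\delta\le\varepsilon\rho,$$

and the algorithm stops in Step 4 before discarding anything. This proves the claim.

Every $P_k$ is therefore nonempty, and Step 3 is possible by Theorem 4.3. After $k$ executions of Step 5,

$$1\le|P_k|\le\Big(\frac m{m+1}\Big)^k|P_0|\le e^{-k/(m+1)}|P_0|.$$

By (8), $k\le m(m+1)\ln(5\kappa^2/\varepsilon)$. The first and the last evaluation add two more. The distance estimate follows from (3). ∎

The next two results follow from Proposition 3.1 and Theorem 4.2, respectively.

**Corollary 5.1** Let $G:R^m\to R^m$ be locally Lipschitz with $\partial G(\xi)\subseteq\mathcal K(\xi)$ for all $\xi$. Suppose that the sets $\mathcal K(\xi)$ are known and convex, with all singular values in $[\mu,L]$. Then the conclusions of Theorem 5.1 hold. If $\mathcal K$ is constant, the inclusion is needed only on the ball of radius $3\kappa\|G(0)\|/\mu$.

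The local statement is the setting of Clarke's inverse function theorem. Indeed, if all matrices in $\partial G(0)$ are nonsingular, a small convex neighborhood of $\partial G(0)$ serves as $\mathcal K$ near $0$.

**Corollary 5.2** Under Assumption 4.1, problem (1) has a unique solution. A point $\omega$ with $\|\Psi(\omega)\|\le\varepsilon\|\Psi(0)\|$ can be found with at most

$$2+m(m+1)\ln(10\kappa_V^2/\varepsilon)$$

evaluations of $F$. All the evaluation points, and the returned point, satisfy $x\ge0$, $y\ge0$ and $x^{\mathrm T}y=0$ exactly.

For example, take $F(x,y)=h(x)-y$. Corollary 5.2 covers every nonlinear complementarity problem whose Jacobians $\partial h$ lie in a known compact convex set of P-matrices. No monotonicity is required.

For self-maps of a convex set, Brouwer's theorem replaces the degree argument, and the condition number disappears.

**Theorem 5.2** Let $\nu$ be any known norm on $R^m$, and let $C$ be a known nonempty compact convex set of $\nu$-diameter $\Delta$. Let $f:C\to C$ be nonexpansive in $\nu$. Then a point $x\in C$ with $\nu(f(x)-x)\le\varepsilon\Delta$ can be found with at most

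$$1+m(m+1)\ln(33/\varepsilon^2)$$

evaluations of $f$, all in $C$.

**Proof:** Assume $\Delta>0$. Fix $x^0\in C$, and put

$$\gamma=\varepsilon/2,\qquad \delta=\varepsilon^2\Delta/16,\qquad g=(1-\gamma)f+\gamma x^0.$$

Then $g$ is a $(1-\gamma)$-contraction of $C$, with a fixed point $x^*$. It suffices to find $x$ with $\nu(g(x)-x)\le\varepsilon\Delta/2$.

Let $P_0$ be a maximal $\delta$-separated subset of $C$ in the norm $\nu$. Then $|P_0|\le(33/\varepsilon^2)^m$. Define

$$T_p(x)=\{y\in C\mid\nu(y-p)<\nu(x-p)\}.$$

These sets satisfy the hypotheses of Lemma 4.1. Alternative (b) is impossible, because $E$ would have a fixed point $x\in C$, whereas $x\notin T_p(x)$ for every $p$. So (a) holds for every nonempty $P\subseteq P_0$.

At each step, evaluate $g$ at a point $x$ given by (a). Stop if $\nu(g(x)-x)\le\varepsilon\Delta/2$. Otherwise keep only those $p$ with $g(x)\in T_p(x)$.

Choose $p^*\in P_0$ with $\nu(p^*-x^*)\le\delta$. If $g(x)\notin T_{p^*}(x)$, then

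$$\nu(x-x^*)-\delta\le\nu(x-p^*)\le\nu(g(x)-p^*)\le(1-\gamma)\nu(x-x^*)+\delta.$$

This gives $\nu(g(x)-x)\le2\nu(x-x^*)\le4\delta/\gamma=\varepsilon\Delta/2$, so the method stops. Thus $p^*$ is never discarded, and the count is as in Theorem 5.1. ∎

## VI. EXAMPLES

The two examples in this section show that Theorem 5.1 cannot be extended to overdetermined systems or to nonconvex families. Both lower bounds apply to randomized algorithms that succeed with probability at least $1/2$ on every member of the family.

**Example 6.1 (One more equation).** *For every $n$ there is a compact convex set $\mathcal K$ of $(n+1)\times n$ matrices, with all singular values in $[1/(9\sqrt n),\,3.2]$, having the following property. Among maps $G$ that have a zero and satisfy $\partial G\subseteq\mathcal K$, finding $x$ with $\|G(x)\|<\|G(0)\|$ requires at least $e^{n/200}/360-1$ evaluations. This remains true if each evaluation also returns $\partial G$.*

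**Proof:** Write $|x|=\frac1n\sum_i|x_i|$. Let $\Sigma\subseteq\{-1,1\}^n$ be maximal subject to $|s^{\mathrm T}s'|\le n/10$ for distinct $s,s'\in\Sigma$. By Hoeffding's inequality, each element excludes at most a fraction $2e^{-n/200}$ of $\{-1,1\}^n$. Hence $\Sigma$ has at least $\frac12e^{n/200}$ elements. Also $|s-s'|\le1.1$ for all $s,s'\in\Sigma$.

For $s\in\Sigma$, define

$$G_s(x)=\begin{pmatrix}x\\ \sqrt n\end{pmatrix}-\Big(1-\tfrac32|x-s|\Big)^+\begin{pmatrix}s\\ \sqrt n\end{pmatrix}.$$

Then $G_s(s)=0$ and $\|G_s(0)\|=\sqrt n$. All generalized Jacobians of $G_s$ belong to

$$\mathcal K=\mathrm{conv}\left\{\begin{pmatrix}I\\0\end{pmatrix}-\begin{pmatrix}s\\ \sqrt n\end{pmatrix}g^{\mathrm T}\ \Big|\ s\in\Sigma,\ \|g\|_\infty\le\frac3{2n}\right\}.$$

We first estimate the singular values. Every $A\in\mathcal K$ has $\|A\|\le1+3/\sqrt2<3.2$. Given $w\ne0$, put $a=\mathrm{sign}(w)/n$. The numbers $a^{\mathrm T}s$, $s\in\Sigma$, lie in an interval of length at most $1.1$, whose midpoint $b$ can be taken in $[-1,1]$. For $u=(a,-b/\sqrt n)$ and every $A\in\mathcal K$,

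$$u^{\mathrm T}Aw\ge|w|-0.55\cdot\tfrac32|w|=0.175\,|w|.$$

Since $\|u\|\le\sqrt{2/n}$ and $|w|\ge\|w\|/n$, we obtain $\|Aw\|\ge\|w\|/(9\sqrt n)$.

Next, we show that any point $x$ satisfies $|x-s|\le2/3$ for at most $90$ elements $s\in\Sigma$. Let $\bar x$ be the projection of $x$ onto $[-1,1]^n$. Then $|x-s|\ge1-\bar x^{\mathrm T}s/n$. If there are $k$ such elements, summing over them gives

$$\frac{kn}3\le\|\bar x\|\,\Big\|\sum s\Big\|\le\sqrt n\,\sqrt{kn+k^2n/10}.$$

Hence $k\le90$.

Where $|x-s|>2/3$, the map $G_s$ agrees locally with $(x,\sqrt n)$, whose norm is at least $\sqrt n$. Run the algorithm on this last map for $K$ evaluations, and count its output as one more point. For a uniformly random $s\in\Sigma$, one of these points satisfies $|x-s|\le2/3$ with probability at most $180(K+1)e^{-n/200}$. If none does, the run on $G_s$ is identical and fails. Success with probability $1/2$ therefore requires $K+1\ge e^{n/200}/360$. ∎

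Taking $F(x,y)=G_s(x-y)$ turns this example into problem (1) with $l=0$ and $m=n+1$. The matrices (5) then have $M=N\in\mathcal K$ and full column rank, and the solution is unique. So full column rank, the usual local hypothesis for Gauss-Newton methods, does not give a global polynomial bound.

**Example 6.2 (No convexity).** *For every integer $K\ge2$, there is a family of maps $R^2\to R^2$ satisfying (3) with $\kappa=O(K^5)$, on which at least $K-1$ evaluations are needed to reduce the residual by a factor $\varepsilon$ of order $K^{-4}$.*

**Proof:** We hide the solution at the end of a thin path, in the spirit of [14]. Let $\gamma_0=0$, and let $\gamma_1,\dots,\gamma_{K+1}$ be independent and uniform on $[0,1]$. Let $\Gamma$ interpolate the values $\Gamma(j)=\gamma_j$ linearly and be constant outside $[0,K+1]$.

Let $\theta$ be continuous, equal to the identity outside $(-1,K+1)$, and linear on $[-1,K]$ and on $[K,K+1]$, with $\theta(K)=0$. With $w=1/(10K)$, put

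$$\Theta(t,y)=\big(t-(1-|y|/w)^+(t-\theta(t)),\ y\big),\qquad H(t,y)=(t,\,y+\Gamma(t)),$$

and $G=H\circ\Theta\circ H^{-1}$.

The first component of $\Theta$ has slope in $[1/(K+1),K+1]$ with respect to $t$, and slope at most $10K^2$ in absolute value with respect to $y$. Both $H$ and $H^{-1}$ are 2-Lipschitz. Hence (3) holds with $L=O(K^2)$ and $1/\mu=O(K^3)$. The zero of $G$ is $(K,\gamma_K)$, and $\|G(0)\|<1$. For $\varepsilon=cK^{-4}$, with $c$ a small absolute constant, a successful output is at distance less than $w/2$ from this zero.

Outside the tube $|y-\Gamma(t)|<w$, the map $G$ is the identity. Since $\theta(t)\le t$, the value of $G$ at a point with $t\le k$ depends only on $\gamma_1,\dots,\gamma_k$.

Consider an algorithm with at most $K-2$ evaluations, and count its output as a last query. Answer its $k$-th query truthfully if $t\le k$, and by the identity otherwise. The $k$-th point then depends only on $\gamma_1,\dots,\gamma_{k-1}$ and on the algorithm's random choices. If $t>k$, then $\Gamma(t)$ is independent of these data and has density at most $2$. So the point has $t>k$ and lies in the tube with probability at most $4w$.

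With probability at least $1-4wK=0.6$, this never happens. In that case all answers were correct. The output then fails, because a successful output lies in the tube and has $t>K-1$. ∎
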